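# Feedback Capacity of Gaussian Channels with Two-Level Noise Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback capacity of the discrete-time additive Gaussian channel is found in closed form, in terms of a theta function, when the noise is stationary and its spectral density takes two positive values. The formula holds at every average power and for every symmetric measurable band. Like water-filling, it depends on the band only through its measure. It tends to Shannon's band-limited formula as the out-of-band noise grows, and the leading correction is computed.

More generally, let $k\ge2$ positive noise levels occupy prescribed fractions of the frequency axis. The largest feedback capacity over all arrangements of the levels is attained, and it equals a value of the Green's function of $k$ real intervals. The maximizing spectra are characterized, and for $k\ge3$ no step function is among them. Thus, for spectra with finitely many positive values, the distribution of the values determines the feedback capacity exactly when there are at most two of them.

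## I. Introduction

Consider the real channel $Y_i=X_i+Z_i$, where $\{Z_i\}$ is stationary Gaussian noise with spectral density $S$. The input $X_i$ may depend on the message and on $Y_1,\dots,Y_{i-1}$, subject to $\frac1n\sum_{i\le n}\mathbb EX_i^2\le P$. We write $C_{FB}(S,P)$ for the capacity in nats per channel use. An integral without limits is taken over $[-\pi,\pi)$ with respect to $d\theta/2\pi$.

Without feedback, the capacity is given by water-filling [1]:
$$
C=\int\tfrac12\log^+(\mu/S),\qquad P=\int(\mu-S)^+ .
$$
This formula is explicit, and it uses only the distribution of the values of $S$. With feedback, Kim [3] reduced the limiting expression of Cover and Pombra [2] to
$$
C_{FB}(S,P)=\sup_{S_V,B}\int\frac12\log\frac{S_V+|1+B|^2S}{S},\qquad \int (S_V+|B|^2S)\le P, \tag{1}
$$
where $S_V\ge0$ is a spectral density and $B$ is a strictly causal filter. Causality couples all the frequencies in (1), so neither property of water-filling can be taken for granted.

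We show that both properties hold for the basic example of a quiet band surrounded by stronger noise. Let $S=N$ on a symmetric set of normalized measure $p\in(0,1)$, and let $S=N/\eta$ elsewhere, with $0<\eta<1$. Theorem V.1 states that
$$
C_{FB}=\frac p2\log L+\log\frac{\Theta(\eta)}{\Theta(\eta L)}, \tag{2}
$$
where $L\in(1,1/\eta)$ is the unique solution of
$$
\frac PN=\frac{L\,\Theta(1/L)\,\Theta(\eta)}{\Pi\,\Theta(\eta L)}\,\bigl(p-\ell(\eta)-\ell(\eta L)\bigr). \tag{3}
$$
Here $q=(\eta\sqrt L)^{1/(1-p)}$ and
$$
\Theta(y)=(1-y)\prod_{n\ge1}(1-q^{2n}y)(1-q^{2n}/y),\qquad \ell(y)=\frac{y\Theta'(y)}{\Theta(y)},\qquad \Pi=\prod_{n\ge1}(1-q^{2n})^2 . \tag{4}
$$
The quiet set may be one interval, many intervals, or a Cantor set of positive measure. The optimal filter is explicit too. As $\eta\to0$, the formulas reduce to Shannon's $\frac p2\log(1+P/(pN))$, and Corollary V.1 gives the rate at which the feedback gain disappears.

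These formulas come from the solution of a more general problem. Fix $k\ge2$ positive levels and the fraction of frequencies occupied by each. Theorem IV.1 identifies the largest feedback capacity of such a spectrum as $g(0,\infty)$, where $g$ is the Green's function of the complement of $k$ uniquely determined intervals. It also describes all spectra that attain this value. For $k=2$, every spectrum does. For $k\ge3$, no step function does (Theorem VI.1), so the arrangement of the levels matters at every power.

Linear feedback coding goes back to Schalkwijk and Kailath [5] and, for colored noise, to Butman [6]. Kim found closed forms for first-order moving average noise [4] and first-order ARMA noise [3]. Interleaved first-order autoregressive noise is treated in [13], [15]. For general rational spectra, there are polynomial equations due to Liu and Han [7], convergent bounds due to Li and Elia [8], and convex programs due to Gattami [9] and to Sabag, Kostina, and Hassibi [10]. Derpich and Østergaard [11] found a gap in the removal of $S_V$ from (1). The removal, and the optimality of finite-order schemes for rational noise, have since been established in [12]–[14]. The published closed forms known to us all concern rational spectra.

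Another line of work bounds $C_{FB}$ in terms of the capacity without feedback [2], [16], [17]. Such bounds see only the distribution of $S$. For stationary noise with finitely many levels, Theorem IV.1 evaluates the best possible bound of this kind.

Our converse uses a subharmonic function on the plane in which $B$ takes its values. The construction borrows from partial balayage and quadrature domains [18] and from circular symmetrization [19]. The potential theory of several intervals [20] and the function theory of the annulus [21] are classical. Our treatment of $S_V$ is a pointwise version of the Schur-function representation in [13].

Section II collects the facts that we need. Section III constructs a conformal map and the subharmonic function, and Section IV derives the capacity bound from them. Sections V and VI treat $k=2$ and $k\ge3$. The existence of the intervals is proved in the Appendix.

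## II. Mathematical Preliminaries

### A. The variational formula

Every spectrum below is even, measurable, and bounded above and below by positive constants. Let $\mathbb D$ be the unit disc. A pair $(S_V,B)$ is *admissible* if $S_V\ge0$ is even and integrable, and $B$ is in the Hardy space $H_2$, has real coefficients, and vanishes at $0$. Its rate $\mathcal R$ and power $\mathcal P$ are the two integrals in (1).

**Lemma II.1** (Kim [3, Theorem 3.2 and Appendix A of the journal version]; see also [13, Section 1]). *The capacity $C_{FB}(S,P)$ is the maximum of $\mathcal R$ over admissible pairs with $\mathcal P\le P$, and this maximum is attained.*

This statement is not affected by [11]. We also use the concavity of $C_{FB}$ in $P$ [3]. Holding $B$ and $S_V/S$ fixed in (1) shows that $C_{FB}$ is nonincreasing in $S$. Comparison with white noise therefore gives
$$
\tfrac12\log(1+P/\sup S)\le C_{FB}(S,P)\le\tfrac12\log(1+P/\inf S). \tag{5}
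$$

### B. Potential theory of several intervals

Let $k\ge2$ and
$$
E=E_1\cup\dots\cup E_k,\qquad E_j=[\alpha_j,\beta_j],\qquad 0<\alpha_1<\beta_1<\dots<\alpha_k<\beta_k .
$$
Let $D$ be the complement of $E$ in the Riemann sphere. The *gaps* are the $k$ components of $(0,\beta_k)\setminus E$.

Write $g(x,y)$ for the Green's function of $D$, and $\omega_j(x)$ for the harmonic measure of $E_j$ seen from $x$. Each $\omega_j$ is continuous on the sphere and positive on $D$. It equals $1$ on $E_j$ and $0$ on the other intervals. Write $\omega$ for harmonic measure seen from $0$. Its support is $E$.

These quantities are hyperelliptic integrals [20]. Put $\Delta(x)=\prod_j(x-\alpha_j)(x-\beta_j)$. Let $Q_0$ be the polynomial of degree at most $k-1$ such that $Q_0(0)=\sqrt{|\Delta(0)|}$ and $Q_0(x)/(x\sqrt{|\Delta(x)|})$ integrates to zero over each $(\beta_j,\alpha_{j+1})$. Then
$$
d\omega(x)=\frac{|Q_0(x)|\,dx}{\pi x\sqrt{|\Delta(x)|}}\quad(x\in E),\qquad
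g(0,\infty)=\int_{\beta_k}^\infty\frac{|Q_0(x)|\,dx}{x\sqrt{|\Delta(x)|}} . \tag{6}
$$

An *$E$-map* is a meromorphic function $X:\mathbb D\to D$ with $X(0)=0$ and $X(\bar z)=\overline{X(z)}$, whose radial limits exist and lie in $E$ almost everywhere. The universal covering map of $D$, normalized by $X(0)=0$ and $X'(0)>0$, is an $E$-map [22, Chapter 2].

**Lemma II.2.** *Let $X$ be an $E$-map, and let $f$ be continuous on the sphere and harmonic on $D$. Then $f\circ X$ is the Poisson integral of $f(X(e^{i\theta}))$. In particular, $X(e^{i\theta})$ has distribution $\omega$.*

*Proof.* The function $f\circ X$ is bounded and harmonic, which gives the first claim. For the second, take $f$ to be the harmonic extension of an arbitrary continuous function on $E$, and evaluate at $0$. ∎

### C. The theta function

For $0<q<1$, the function $\Theta$ in (4) has simple zeros at $q^{2n}$, $n\in\mathbb Z$, and no others. The product gives
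$$
\Theta(1/y)=\Theta(q^2y)=-\Theta(y)/y,\qquad \Theta(q^2/y)=\Theta(y),\qquad \Theta'(1)=-\Pi. \tag{7}
$$
Moreover, $\Theta$ is positive on $(q^2,1)$, and its winding number is zero on each circle $|y|=r$ with $q^2<r<1$.

## III. A Conformal Map and a Pointwise Inequality

Fix $E$, and take the branch of $\sqrt\Delta$ on $\mathbb C\setminus E$ that behaves like $x^k$ at infinity. Let $Q$ be the monic real polynomial of degree $k$ satisfying
$$
Q(0)=-\sqrt\Delta(0),\qquad \int_{E_j}\frac{Q(x)\,dx}{x\sqrt{|\Delta(x)|}}=0\quad(j<k). \tag{8}
$$
These $k$ linear equations have a unique solution. Indeed, a solution of the homogeneous system has degree less than $k$, and it vanishes at $0$ and inside each of $E_1,\dots,E_{k-1}$.

Set $h=Q/\sqrt\Delta$, so that $h(0)=-1$ and $h(\infty)=1$. Define
$$
\Phi(x)=-\exp\int_\infty^x\frac{1-h(t)}{2t}\,dt . \tag{9}
$$
The integrand is $O(t^{-2})$ at infinity and has residue $1$ at $0$. By (8), its periods around $E_1,\dots,E_{k-1}$ vanish, so its period around $E_k$ is $-2\pi i$.

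Hence $\Phi$ is single-valued and analytic on $D$, its only zero is a simple one at $0$, and $\Phi(\infty)=-1$. It commutes with complex conjugation and extends continuously to the closed upper half-plane. On $(0,\beta_k]$ put
$$
r(x)=|\Phi(x)|,\qquad s(x)=x/r(x)^2 .
$$

**Lemma III.1.**

(i) *The function $s$ is constant on each $E_j$ and strictly decreasing on each gap. The function $r$ is strictly increasing.*

(ii) *The map $\Phi$ is one-to-one on $D$ and sends the upper half-plane into itself. The points of $D$ at which $\Phi>0$ are exactly the points of the gaps.*

*Proof.* By (8), $Q$ has a zero inside each $E_j$ with $j<k$. It has another in $(-\infty,0)$, because $h$ changes sign there. These are all of its zeros, and they are simple. Both $Q$ and $\sqrt\Delta$ change sign from one gap to the next. Since $h(0)=-1$, it follows that $h<0$ on every gap.

Inside $E_j$, the boundary values of $h$ are imaginary. Since $(\log s)'=\operatorname{Re}h/x$ and $r^2=x/s$, part (i) follows.

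For (ii), let $\varphi=\arg\Phi$ on the upper half-plane, with $\varphi(\infty)=\pi$. This is a bounded harmonic function. It equals $\pi$ on $(-\infty,0)\cup(\beta_k,\infty)$, and it equals $\arg x+o(1)$ near $0$. By (8), it vanishes on all the gaps.

On $E_j$ we have $\varphi'=-\operatorname{Im}h(x+i0)/(2x)$. Just to the left of $\alpha_j$, we have $h\sim-c/\sqrt{\alpha_j-x}$ with $c>0$, so $\varphi'>0$ just to the right of $\alpha_j$. For $j<k$, the derivative changes sign once and $\varphi$ returns to $0$. On $E_k$ it does not change sign. Thus $\varphi>0$ inside every $E_j$.

By the Cauchy–Riemann equations, the upward normal derivative of $\varphi$ inside $E_j$ is $(\log r)'=1/(2x)>0$. So $\varphi$ cannot attain its maximum there. The maximum principle now gives $0<\varphi<\pi$, both in the upper half-plane and inside each $E_j$.

As $x$ runs from $0$ to $\beta_k$, the point $\Phi(x+i0)$ has strictly increasing modulus, and it meets the negative axis only at the end. As $x$ continues through $\infty$ back to $0$, the point $\Phi(x)$ moves monotonically along the negative axis, because $\operatorname{Im}\Phi>0$ above the real line. The image of the boundary is therefore a Jordan curve, traced once. By the argument principle, $\Phi$ maps the upper half-plane conformally onto the interior of this curve. Reflection completes the proof. ∎

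The *data* of $E$ are the numbers
$$
N_j=s|_{E_j},\qquad p_j=\omega(E_j),\qquad P=\int_Ex\,d\omega(x). \tag{10}
$$
By Lemma III.1, $N_1>\dots>N_k>0$.

Put $\Omega=\Phi(D)$, $M=\Phi^{-1}$, and $I_j=r(E_j)$. The domain $\Omega$ is bounded and $k$-connected, and it contains $0$ and $-1$. Its $j$th boundary curve lies in $\{|w|\in I_j\}$ and consists of two conjugate open analytic arcs and two real points. Part (ii) also gives
$$
\Phi(x)=-1-\lambda/x+O(x^{-2})\quad(x\to\infty)
$$
for some $\lambda>0$.

Let $m$ be the inverse function of $r$, extended by $m(t)=\beta_k$ for $t\ge r(\beta_k)$. Define
$$
\psi(t)=\int_0^t\frac{m(u)}u\,du,\qquad c_j=\max_{t\ge0}\bigl(\psi(t)-\tfrac12N_jt^2\bigr).
$$
By Lemma III.1(i), $m(t)-N_jt^2$ is positive to the left of $I_j$, zero on $I_j$, and negative to its right. Hence
$$
\psi(t)\le c_j+\tfrac12N_jt^2,\quad\text{with equality exactly when }t\in I_j. \tag{11}
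$$

**Lemma III.2.** *There is a Lipschitz subharmonic function $v$ on $\mathbb C$, with $v(0)=0$, such that*
$$
U(w):=\psi(|w|)-\lambda\log|1+w|-v(w)\ge0 . \tag{12}
$$
*The function $U$ vanishes outside $\Omega$ and is positive on $\Omega\setminus[0,\infty)$. The function $v$ is harmonic on $\Omega$, but not on any neighborhood of a point of $\partial\Omega$.*

*Proof.* Let
$$
G(x)=\operatorname{Re}\int_0^x\frac{t\,\Phi'(t)}{\Phi(t)}\,dt=\frac12\operatorname{Re}\int_0^x(1-h(t))\,dt .
$$
The periods of the integral are imaginary, so $G$ is single-valued and harmonic on $\mathbb C\setminus E$. Near infinity, $G=-\lambda\log|x|+O(1)$. Define
$$
v(w)=-\lambda\log|1+w|+\begin{cases}G(M(w)),&w\in\Omega,\\ \psi(|w|),&w\notin\Omega.\end{cases}
$$
The singularities at $-1$ cancel. Thus $v$ is harmonic on $\Omega$, and $v(0)=0$. It is subharmonic outside $\overline\Omega$, because $m$ is nondecreasing.

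For $0\le x\le\beta_k$ we have $G(x)=\int_0^xt\,d\log r(t)=\psi(r(x))$. Therefore $v$ is continuous, and $U=0$ on $\partial\Omega$ and on $[0,\infty)$. In $\Omega\setminus\{0,-1\}$,
$$
2w\,\frac{\partial U}{\partial w}=m(|w|)-M(w). \tag{13}
$$
The right side tends to $0$ at $\partial\Omega$, so $v$ is continuously differentiable on $\mathbb C$. Its gradient tends to $0$ at infinity, so $v$ is Lipschitz.

Since the gradients match, Green's formula shows that the Laplacian of $v$ puts no mass on the analytic arcs of $\partial\Omega$. Their finitely many endpoints are removable. Hence $v$ is subharmonic on $\mathbb C$. Just outside the arcs of the $j$th curve, its Laplacian equals $2N_j>0$. This proves the last assertion.

By (13), the derivative of $U$ with respect to $\arg w$ is $\operatorname{Im}M(w)$, which is positive in the upper half of $\Omega$. Start from a point of $\Omega$ with $0<\arg w\le\pi$, and move clockwise along the circle centered at $0$. Then $U$ strictly decreases until we reach $\partial\Omega$ or the positive axis, where it is zero. By symmetry, $U>0$ on $\Omega\setminus[0,\infty)$. ∎

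**Remark III.1.** Let $\rho$ be the rotation-invariant measure that gives mass $m(t)$ to the disc of radius $t$. The Laplacian of $U$ is $2\pi(\rho|_\Omega-\lambda\delta_{-1})$. In the language of partial balayage [18], $\Omega$ is the region flooded when a volume $\lambda$ of water is poured at $-1$ into the basin $\rho$. Water-filling thus takes place in the plane of filter values.

## IV. The Largest Feedback Capacity with $k$ Noise Levels

Let $N_1>\dots>N_k>0$, and let $p_1,\dots,p_k$ be positive with sum $1$. Write $\mathcal S(\mathbf N,\mathbf p)$ for the class of spectra that equal $N_j$ on a set of normalized measure $p_j$, for each $j$.

**Theorem IV.1.** *Let $k\ge2$ and $P>0$.*

(i) *There is exactly one set $E$ whose data (10) are $(\mathbf N,\mathbf p,P)$.*

(ii) *For this $E$, every $S\in\mathcal S(\mathbf N,\mathbf p)$ satisfies*
$$
C_{FB}(S,P)\le g(0,\infty), \tag{14}
$$
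*and some $S$ in the class attains equality.*

(iii) *Equality holds if and only if there is an $E$-map $X$ such that $X(e^{i\theta})\in E_j$ almost everywhere on $\{S=N_j\}$, for each $j$. In that case the optimal pairs are exactly the pairs $(0,\Phi\circ X)$ with $X$ as described, and the input spectrum is $X(e^{i\theta})$.*

*Proof.* We prove (ii) and (iii) for an arbitrary $E$ and its own data. The Appendix deduces (i) from them.

*Attainment.* Let $X$ be any $E$-map, and set $S=N_j$ where $X(e^{i\theta})\in E_j$. By Lemma II.2, $S\in\mathcal S(\mathbf N,\mathbf p)$. The function $B=\Phi\circ X$ is bounded, and $(0,B)$ is admissible. On the circle, $S|B|^2=X$, so $\mathcal P=P$. Applying Lemma II.2 to $f=\log|1+\Phi|+g(\cdot,\infty)$ gives
$$
\mathcal R=\int\log|1+B|=g(0,\infty).
$$

*Upper bound.* Let $S\in\mathcal S(\mathbf N,\mathbf p)$, and let $(S_V,B)$ be admissible with $\mathcal P\le P$. At each frequency put
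$$
T=\sqrt{|1+B|^2+S_V/S},\qquad \gamma=(1+B)/T .
$$
Introduce a second uniform angle $t$. Set $W=B$ where $S_V=0$, and elsewhere set
$$
W=-1+T\,\frac{e^{it}+\gamma}{1+\bar\gamma e^{it}} .
$$
In the latter case, $W$ is the boundary value of a conformal map from $\mathbb D$ onto the disc $|w+1|<T$ that sends $0$ to $B$.

In both cases $|1+W|=T$, and the mean of $W$ over $t$ is $B$. So the mean of $|W|^2$ over $t$ is $|B|^2+S_V/S$. Write $\langle\cdot\rangle$ for the mean over both angles. Then
$$
\langle\log|1+W|\rangle=\mathcal R,\qquad\langle S|W|^2\rangle=\mathcal P,\qquad \langle v(W)\rangle\ge\int v(B)\ge v(0)=0. \tag{15}
$$
Both inequalities express subharmonicity. The second holds for $B\in H_2$ because $v$ is Lipschitz.

Let $J=j$ on $\{S=N_j\}$, and put $K=P/2+\sum_jp_jc_j$. By (12) and (15),
$$
K-\lambda\mathcal R=\frac{P-\mathcal P}2+\Bigl\langle c_J+\tfrac12N_J|W|^2-\psi(|W|)\Bigr\rangle+\langle U(W)\rangle+\langle v(W)\rangle . \tag{16}
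$$
All four terms on the right are nonnegative. They all vanish for the pair constructed above, since there $W\in\partial\Omega$, $|W|\in I_J$, and $v\circ B$ is bounded and harmonic. Thus $K=\lambda g(0,\infty)$, and (14) follows.

*Equality.* Suppose that equality holds in (14), and take any optimal pair, which exists by Lemma II.1. Then all four terms in (16) vanish.

By (11), $|W|\in I_J$ almost everywhere. No point of $\Omega\cap[0,\infty)$ lies in any $I_j$. Hence $U(W)=0$ forces $W\notin\Omega$ almost everywhere.

Both inequalities in (15) are now equalities. The second makes $v\circ B$ harmonic. If $B$ is nonconstant, then $v$ is harmonic on the connected open set $B(\mathbb D)$, which therefore misses $\partial\Omega$. Since $B(0)=0$, we get $B(\mathbb D)\subset\Omega$ in all cases.

Suppose that $S_V>0$ on a set of positive measure. At almost every frequency in this set, the first equality makes $v$ harmonic on the disc $|w+1|<T$. This disc then lies in $\Omega$. Its boundary circle is traced by $W$, so it lies outside $\Omega$. Thus $\Omega$ is a disc, which contradicts $k\ge2$.

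Therefore $S_V=0$ and $W=B$, and the boundary values of $B$ lie on the $J$th boundary curve of $\Omega$. The function $X=M\circ B$ is the required $E$-map. ∎

## V. Two-Level Noise Spectrum

When $k=2$, the domain $D$ is conformally an annulus. An outer function maps $\mathbb D$ into an annulus and sends any prescribed set of frequencies to one boundary circle and the rest to the other. So every two-level spectrum meets the equality condition.

**Theorem V.1.** *Let $N>0$ and $\eta,p\in(0,1)$. Let $A\subset[-\pi,\pi)$ be symmetric and measurable, with normalized measure $p$. Suppose $S=N$ on $A$ and $S=N/\eta$ elsewhere. Then for every $P>0$, equation (3) has exactly one solution $L\in(1,1/\eta)$, and $C_{FB}(S,P)$ is given by (2).*

*With $a=1/\sqrt L$ and $b=\eta\sqrt L$, the maximum in (1) is attained by $S_V=0$ and*
$$
B(z)=-\frac{\Theta(a^2)}{\Theta(a/b)}\,\frac{\Theta(\tau(z)/b)}{\Theta(a\tau(z))},\qquad
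\tau(z)=\exp\Bigl(\log q\int_{A^c}\frac{e^{i\theta}+z}{e^{i\theta}-z}\,\frac{d\theta}{2\pi}\Bigr). \tag{17}
$$

*Proof.* Let $E$ have the data $N_1=N/\eta$, $N_2=N$, $p_1=1-p$, $p_2=p$, and $P$. Let $X_0$ map an annulus $q<|z|<1$ conformally onto $D$, with the inner circle corresponding to $E_1$. Rotate so that $X_0(b)=0$ for some $b>0$.

By uniqueness of this normalized map, $X_0$ commutes with conjugation. It sends $(q,1)$ onto the real arc that runs from $\alpha_1$ through $0$ and $\infty$ to $\beta_2$. Its pole $a$ therefore satisfies $q<b<a<1$. Since $\omega_1(X_0(z))=\log|z|/\log q$, we have
$$
b=q^{1-p}.
$$

The function $\tau$ maps $\mathbb D$ into the annulus, and $\tau(0)=q^{1-p}=b$. Its boundary modulus is $1$ on $A$ and $q$ elsewhere. Hence $X_0\circ\tau$ is an $E$-map as in Theorem IV.1(iii). It follows that $C_{FB}=g(0,\infty)$, with optimal filter $\Psi\circ\tau$, where $\Psi=\Phi\circ X_0$. It remains to compute these objects.

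*The filter.* Let $\Psi_0(z)=\Theta(z/b)/\Theta(az)$. This function is analytic on the closed annulus, vanishes there only at $b$, and has winding number zero on the inner circle. By (7), $\Psi_0(q^2z)=ab\,\Psi_0(z)$. Therefore
$$
\Psi_0(z)\Psi_0(1/z)=\begin{cases}|\Psi_0(z)|^2,&|z|=1,\\ |\Psi_0(z)|^2/(ab),&|z|=q.\end{cases}
$$
This product is real on both circles, vanishes at $b$, and has just one pole in the annulus, a simple one at $a$. Subtracting a suitable real multiple of $X_0$ leaves an analytic function with real boundary values and a zero at $b$. So the product is a multiple of $X_0$.

By (10), $|\Psi|^2$ equals $X_0/N$ on the outer circle and $\eta X_0/N$ on the inner one. Thus $\Psi/\Psi_0$ has no zeros and has constant modulus on each circle. Its winding number is zero by (8), so it is constant. Comparing the two circles and using $\Psi(a)=-1$, we get
$$
ab=\eta,\qquad \Psi=-\Psi_0/\Psi_0(a),\qquad X_0(z)=N\Psi(z)\Psi(1/z).
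$$
Put $L=1/a^2$. Then $b=\eta\sqrt L$, and $b<a<1$ means $1<L<1/\eta$. This proves (17).

*The rate.* The Green's function of the annulus with pole $b$ is
$$
g_0(z,b)=\log\left|\frac{\Theta(bz)}{b\,\Theta(z/b)}\right|+(1-p)\log|z| .
$$
Indeed, this function has the correct singularity, and it vanishes on both circles by (7). Hence
$$
g(0,\infty)=g_0(a,b)=\log\frac{\Theta(ab)}{\Theta(b/a)}-p\log a, \tag{18}
$$
which is (2).

*The power.* By (7), the residue of $X_0$ at $a$ is
$$
\varrho=\frac{N\,\Theta(a^2)\,\Theta(ab)}{a\,\Pi\,\Theta(b/a)} .
$$
The function $\operatorname{Re}X_0(z)-\varrho\,\partial_ag_0(z,a)$ is harmonic on the annulus and has boundary values $X_0$. Its value at $b$ is therefore $\int_Ex\,d\omega=P$. Differentiating (18) in $a$, with $q$ and $b$ fixed, gives
$$
P=\frac\varrho a\bigl(p-\ell(ab)-\ell(b/a)\bigr),
$$
which is (3).

*Uniqueness of $L$.* Any $L\in(1,1/\eta)$ defines numbers $q<b<a<1$ by the formulas above. Map this annulus conformally onto the complement of two real intervals, sending $(q,1)$ onto a real arc. Then apply a real Möbius map that moves the images of $b$ and $a$ to $0$ and $\infty$ and puts the intervals in $(0,\infty)$.

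Scaling the intervals scales their levels, so we may arrange that $N_2=N$. By the computation above, the resulting set has the prescribed levels and weights, and its power is given by (3). This set determines $L$. By Theorem IV.1(i), distinct values of $L$ give distinct powers. ∎

For example, take $N=1$, $\eta=1/4$, $p=1/2$, and $L=16/9$. Then $q=1/9$, $P\approx1.599$, and $C_{FB}\approx0.424$. Water-filling at the same power gives $C\approx0.359$.

The preprint version of [3] closes by asking how the feedback model relates to band-limited communication. Theorem V.1 gives a quantitative answer within the discrete-time model. Regard $1/\eta$ as the stop-band attenuation, $1/p$ as the oversampling ratio, and $\sigma=P/(pN)$ as the in-band signal-to-noise ratio.

**Corollary V.1.** *Fix $\sigma>0$.*

(i) *For fixed $p$, as $\eta\to0$,*
$$
C_{FB}=\frac p2\log(1+\sigma)+\frac{(1-p)\,\sigma^2}{2(1+\sigma)}\,\eta+o(\eta).
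$$

(ii) *For fixed $\eta$, the limit $C_\infty=\lim_{p\to0}C_{FB}/p$ exists. With $q^2=\eta^2L$ and $1<L<1/\eta$, it is given by*
$$
C_\infty=\tfrac12\log L-\ell(\eta)\log q^2,\qquad
\sigma=\frac{L\,\Theta(1/L)}{\Pi}\bigl(1+\eta\,\ell'(\eta)\log q^2\bigr). \tag{19}
$$
*As $\eta\to0$,*
$$
C_\infty=\frac12\log(1+\sigma)+\frac{\sigma^2}{1+\sigma}\,\eta\log\frac1\eta+O(\eta).
$$

*Proof.* (i) Uniformly for $L$ in compact subsets of $(1,\infty)$, we have $q^2=o(\eta^2)$. Thus (2) and (3) become
$$
C_{FB}=\tfrac p2\log L+\eta(L-1)+o(\eta),\qquad
\sigma=(L-1)\Bigl(1+\eta(L-1)+\frac{\eta(L+1)}p\Bigr)+o(\eta).
$$
By continuity and uniqueness, the solution $L$ tends to $1+\sigma$. Eliminating $L$ proves the claim.

(ii) Since $q^{2(1-p)}=\eta^2L$, (7) gives $\Theta(\eta L)=\Theta(\eta q^{2p})$ and $\ell(\eta L)=-\ell(\eta q^{2p})$. Divide (2) and (3) by $p$, and let $p\to0$ with $L$ fixed. This yields (19). From (4),
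$$
\eta\,\ell'(\eta)=-\sum_{n\in\mathbb Z}\frac{q^{2n}\eta}{(1-q^{2n}\eta)^2}.
$$
So the expression for $\sigma$ in (19) is positive and tends to $0$ as $L\to1$. As $L\to1/\eta$ it tends to infinity, because $\Theta(1/L)$ has a simple zero and $\ell'(\eta)$ has a double pole. Every $\sigma>0$ therefore occurs.

By concavity, $C_{FB}(S,cP)$ lies between $C_{FB}(S,P)$ and $c\,C_{FB}(S,P)$. Hence convergence at fixed $L$ implies convergence at fixed $\sigma$.

Finally, put $\epsilon=\eta\log(1/\eta)$. Locally uniformly in $L$, (19) gives
$$
C_\infty=\tfrac12\log L+2\epsilon(L-1)+O(\eta),\qquad \sigma=L-1+2\epsilon(L^2-1)+O(\eta).
$$
Eliminating $L$ finishes the proof. ∎

## VI. Three or More Noise Levels

**Theorem VI.1.** *Let $k\ge3$ and $P>0$. Suppose $S\in\mathcal S(\mathbf N,\mathbf p)$ takes two different constant values on two arcs with a common endpoint. Then (14) is strict.*

*Consequently, for any finite set of positive levels, any positive weights, and any $P>0$, the feedback capacity is constant on $\mathcal S(\mathbf N,\mathbf p)$ if and only if $k\le2$.*

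*Proof.* Suppose equality holds in (14), and take $X$ from Theorem IV.1(iii). By Lemma II.2, $\omega_j\circ X$ is the Poisson integral of the indicator of $\{S=N_j\}$. As $z$ approaches the common endpoint radially, two of these integrals tend to $1/2$, and the others tend to $0$.

Let $x$ be a limit point of $X(z)$ on the sphere. The vector $(\omega_1(x),\dots,\omega_k(x))$ then has two entries equal to $1/2$ and at least one entry equal to $0$. But its entries are all positive on $D$, and they are all $0$ or $1$ on $E$. This is a contradiction.

For $k\ge3$, the class contains step functions, and by Theorem IV.1 it also contains a spectrum attaining (14). So the capacity is not constant on it. The case $k=2$ is Theorem V.1, and $k=1$ is white noise. ∎

## VII. Concluding Remarks

For two-level noise, feedback capacity has a parametric formula of the same kind as water-filling. For any finite number of levels, the best arrangement has capacity $g(0,\infty)$, and its optimal input spectrum is distributed according to harmonic measure on $k$ intervals. Since capacity is monotone in the noise, these results also bound other spectra. A two-level majorant gives an explicit lower bound, and a positive finite-level minorant gives an explicit upper bound.

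Three questions are not settled here.

1. What is the capacity of a given step spectrum with three or more levels, and what is the smallest capacity in $\mathcal S(\mathbf N,\mathbf p)$?
2. Does the dependence on arrangement in Theorem VI.1 hold for every distribution with infinitely many values?
3. Formula (19) is a limit of discrete-time capacities. Is it also the operational capacity, per in-band dimension, of the corresponding continuous-time channel?

## Appendix: Existence and Uniqueness of the Intervals

We prove Theorem IV.1(i). The sets $E$ form an open subset of $\mathbb R^{2k}$, and the possible data $(\mathbf N,\mathbf p,P)$ form a connected manifold of dimension $2k$. By (6) and (8)–(10), the map from $E$ to its data is continuous. We show that it is injective and proper. Its image is then closed, and it is open by invariance of domain, so the map is onto.

*Injectivity.* Suppose $E$ and $E'$ have the same data. By part (ii), their values of $g(0,\infty)$ agree. The spectrum and pair constructed from an $E'$-map therefore attain the bound for $E$ as well. By part (iii) and Lemma II.2, the distribution of the input spectrum is the harmonic measure of both $E$ and $E'$. Taking supports gives $E=E'$.

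*An energy identity.* Let $u=\sum_j\omega_j\log N_j$. Comparing singularities and boundary values gives
$$
\log|x|-2\log|\Phi(x)|=g(x,0)+g(x,\infty)+u(x).
$$
For $j<k$, the left side has zero flux around $E_j$ by (8). The flux of $g(\cdot,y)$ out of $E_j$ is $2\pi\omega_j(y)$. Put $f_j=p_j+\omega_j(\infty)$. If $\chi$ has finite Dirichlet integral and equals a constant $\chi_j$ on each $E_j$, Green's formula gives
$$
\iint_D\nabla u\cdot\nabla\chi=2\pi\sum_{j<k}f_j\,(\chi_j-\chi_k). \tag{20}
$$
Taking $\chi=u$ yields
$$
\iint_D|\nabla u|^2\le4\pi\log(N_1/N_k). \tag{21}
$$
These integrals, like harmonic measure, are invariant under Möbius maps.

*Properness.* Take a sequence of sets whose data converge within the manifold of possible data. Mark the $2k$ endpoints and the point $0$. Apply real Möbius maps that put three of the marked points at fixed positions, and pass to a subsequence along which all marked points converge.

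Suppose two marked points have the same limit. Then there are round annuli about that limit, with modulus tending to infinity, which contain no marked point and have at least two marked points on each side. Each annulus meets the real axis in two segments. Each segment either lies in an interval $E_j$ or misses $E$. Along a further subsequence, one of the following cases holds.

1. **Neither segment lies in $E$.** Each side then contains a whole interval. Let $\chi$ equal $0$ on the side containing $E_k$, equal $1$ on the other side, and be harmonic in the annulus. Its Dirichlet integral tends to $0$, whereas the right side of (20) is at least $2\pi\min_jp_j$. By the Cauchy–Schwarz inequality, this contradicts (21).

2. **Some segment lies in $E$, and the side not containing $0$ contains a whole interval $E_j$.** In logarithmic coordinates, the annulus slit along that segment is a rectangle of width $2\pi$ whose length tends to infinity. Its long sides lie in $E$. The harmonic measure of $E_j$ seen from $0$ therefore tends to $0$, although $p_j$ has a positive limit.

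3. **The side not containing $0$ contains no whole interval.** It contains at least two endpoints, so two different intervals $E_i$ and $E_j$ cross the annulus. On every concentric circle, $u$ takes both values $\log N_i$ and $\log N_j$, whose difference stays away from $0$. The Dirichlet integral of $u$ then tends to infinity, contrary to (21).

Thus the marked points have distinct limits. By part (ii) and (5), $g(0,\infty)$ is bounded above and away from zero. So the image of $\infty$ stays away from the images of $0$ and of $E$.

Along a subsequence, all $2k+2$ points therefore have distinct limits. By invariance of cross-ratios, the endpoints of $E/\alpha_1$ converge to distinct positive numbers. Finally, $\alpha_1\le P\le\beta_k$ keeps $\alpha_1$ bounded above and away from zero. Hence a subsequence of the sets converges to a union of $k$ disjoint nondegenerate intervals in $(0,\infty)$. ∎
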